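\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\allowdisplaybreaks
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\Wk}{\mathcal W}
\newcommand{\CC}{\mathsf C}
\newcommand{\cc}{\mathsf c}
\newcommand{\Sch}{\operatorname{Sch}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Small-noise Cost of Regulation among Indistinguishable Equilibria: Exact Asymptotics for Every Finite Order of Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A plant whose steady states cannot be told apart must be excited in order to be regulated. We determine the price of this conflict under process and measurement noise of small amplitude $\eps$. We consider smooth control-affine plants, of any dimension, whose steady states near the target all have zero input and output. The linearization is assumed to be stabilizable, controllable from the noise, and free of other undetectable modes. The cost is locally quadratic and is averaged over a horizon polynomial in $1/\eps$. If observability is recovered at order $r$ in the amplitude of the excitation, the optimal cost over all bounded causal output feedbacks is $(\gamma+o(1))\,\eps^{(2r+2)/(2r+1)}$. The constant $\gamma$ is the value of a deterministic scheduling problem, which we solve when the least observable subspace is a line. It is approached by a certainty-equivalence controller with an open-loop train of pulses. For $r\ge2$ intermittency is necessary: controllers whose running cost has a root mean square comparable to its mean lose an unbounded factor.
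\end{abstract}

\section{Introduction}

``[I]t remains unclear how best to design output feedback systems that achieve a task-level control objective given the inseparability of control and state estimation'' \cite{SBC}. The question goes back to Feldbaum's dual control \cite{Feld}, and it is most acute when the plant hides part of its state while resting at the target. In the absence of noise, the two tasks can often be reconciled by time-varying, sampled, or perturbed feedback \cite{Coron,ShimTeel,BGSS}. Such results do not say how much excitation is needed, or of what kind.

Our starting point is the study by Maghenem, Pasillas-L\'epine, Lor\'{\i}a, and Aguado-Rojas \cite{MPLA} of the braking model
\begin{equation}\label{abs}
\dot z_1=-az_1z_2+u,\qquad \dot z_2=(cz_2+d)z_1,\qquad y=z_1,
\end{equation}
with $a,c,d>0$. Every point of the line $\{z_1=0\}$ is an equilibrium with zero input and output. Their controller makes $z_1$ follow a square wave whose amplitude is halved from cycle to cycle, and they propose to extend this mechanism to other non-uniformly observable systems. With noise, the hidden state drifts, so the excitation cannot be allowed to fade. The competition between estimation and stabilization then has a definite price. We compute it for plants
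\begin{equation}\label{plant}
dx=[f(x,u)+\eps^2b(x)]\,dt+\eps G(x)\,dw,\qquad dy=h(x,u)\,dt+\eps\,dv,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, and $x(0)=0$. Here $w$ and $v$ are independent standard Brownian motions, the data are smooth, and $f$ and $h$ are affine in $u$ and vanish at the origin. The term $\eps^2b$ makes the model invariant under changes of coordinates.

Let $\mathcal O$ be a bounded open neighborhood of the origin. Until $x$ leaves $\mathcal O$, the running cost is $\ell:=\ell_0(x)+u^\top Ru$; from then on, $\ell:=1$. The function $\ell_0$ is continuous, positive on $\overline{\mathcal O}\setminus\{0\}$, and equal to $x^\top Qx+o(|x|^2)$, with $Q,R\succ0$. We cut off the data outside $\mathcal O$. A controller is \emph{admissible} if it is a bounded non-anticipative functional of $y$ and of an independent random seed. Its bound, memory, and regularity are arbitrary and may depend on $\eps$. Solutions are understood in the weak sense. For a fixed $q\ge1$, let
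\[
J_\eps(u):=\frac1T\,\Ex\int_0^T\ell\,dt,\qquad T:=\eps^{-q},\qquad J_\eps^*:=\inf_{u\ \mathrm{admissible}}J_\eps(u).
\]
Under three structural assumptions, which hold for \eqref{abs}, we prove that
\[
J_\eps^*=(\gamma+o(1))\,\eps^{(2r+2)/(2r+1)}
\]
whenever small inputs reveal the hidden state at a finite order $r$. Thus the exponent $2$ of linear-quadratic-Gaussian control is replaced by one of $4/3$, $6/5$, $8/7,\dots$ System \eqref{abs} has $r=1$, and a chain of length $n$ built on the same pattern has $r=n-1$. The main content of the result concerns $r\ge2$, where two things change. Information grows faster than the energy spent, so the excitation must be concentrated in rare pulses. Moreover, the hidden directions may have different orders, and the more visible ones act as nuisance parameters that must be estimated again within every pulse.

For linear systems with a separately controlled sensor, open-loop measurement schedules are known to be optimal \cite{MPD}. For nonlinear systems, planning a nominal trajectory together with its Riccati equation is an established approximation \cite{RCK,BJ}. It is justified in \cite{RCK} to first order in the noise, on a fixed horizon, whereas here the whole optimal cost is $o(\eps)$. For bilinear observations, \cite{Sattar} shows that separation fails, and \cite{Gaps} shows that probing can beat certainty equivalence by an amount proportional to the horizon. Sharp regret constants for probing a constant unknown parameter appear in \cite{Regret}. Sensing in bursts has been observed in animals \cite{Biswas}. We know of no published result that gives the optimal exponent and constant, over all causal controllers, for an arbitrary order of observability.

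The proof borrows several tools: Chang's decoupling transformation \cite{Chang}, graded approximations \cite{Hermes}, the concatenation of inputs familiar from the theory of universal inputs \cite{Suss}, conditionally Gaussian filtering \cite{LS}, and Le Cam's idea of replacing a statistical model by a nearby Gaussian one \cite{LeCam}.

\section{Observer design and order of observability}\label{sec:obs}

Let $A:=\partial_xf(0,0)$, $B:=\partial_uf(0,0)$, $C:=\partial_xh(0,0)$, and $G_0:=G(0)$. The letters $\cc$ and $\CC$ denote positive constants that may change from line to line.

\begin{assumption}\label{A1}
$(A,B)$ is stabilizable and $(A,G_0)$ is controllable.
\end{assumption}

\begin{assumption}\label{A2}
The state splits as $x=(x_1,x_2)\in\R^{n-k}\times\R^k$, with $k\ge1$, and $(f,h)((0,x_2),0)=O(|x_2|^3)$, so that
\[
A=\begin{bmatrix}A_{11}&0\\A_{21}&0\end{bmatrix},\qquad C=[\,C_1\ \ 0\,].
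\]
The pair $(A_{11},C_1)$ is detectable.
\end{assumption}

We write $\jmath:=[I\ \,0]^\top$ and $\kappa:=[0\ \,I]^\top$ for the two coordinate injections, and $Q_2:=\kappa^\top Q\kappa$. All lemmata are proved in the Appendix.

\begin{lemma}\label{L1}
After a linear change $x_2\mapsto x_2-Zx_1$, there exist $\Sigma\succ0$ and $\Gamma\succ0$ such that, with $P_0:=\diag(\Sigma,0)$ and $L:=P_0C^\top$,
\begin{equation}\label{are}
AP_0+P_0A^\top+G_0G_0^\top-LL^\top=\kappa\Gamma\kappa^\top ,
\end{equation}
and $A_L:=A_{11}-\Sigma C_1^\top C_1$ is Hurwitz. The solution of $\dot P=AP+PA^\top+G_0G_0^\top-PC^\top CP$, $P(0)=0$, satisfies $P(t)\succeq(1-o(1))\diag(\Sigma,t\Gamma)$ as $t\to\infty$.
\end{lemma}

We use these coordinates from now on. Fix $F$ such that $A_F:=A+BF$ is Hurwitz. A probing input $\mu$ generates the nominal trajectory
\begin{equation}\label{nom}
\dot{\bar x}=f(\bar x,\bar u),\qquad \bar u:=F\bar x+\mu,\qquad \bar x(0)=0,
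\end{equation}
with Jacobians $A_t:=\partial_xf(\bar x,\bar u)$ and $C_t:=\partial_xh(\bar x,\bar u)$. We follow the hidden subspace along this trajectory by means of $E:=\kappa+\jmath D$, where $D(0)=0$ and
\begin{equation}\label{frame}
\dot E=A_tE-LH-EN,\qquad H:=C_tE,\qquad N:=\kappa^\top A_tE .
\end{equation}
The lower block of this differential equation reads $0=0$. With $X:=(\bar x,D)$, Eqs.~\eqref{nom}--\eqref{frame} take the form
\begin{equation}\label{X}
\dot X=\mathcal AX+\mathcal B\mu+\rho_1(X,\mu),\qquad (N,H)=\mathcal CX+\mathcal D\mu+\rho_2(X,\mu).
\end{equation}
The remainders $\rho_i$ are smooth, affine in $\mu$, and $O(|X|^2+|X||\mu|)$. The matrix $\mathcal A$ is Hurwitz, since it is block triangular with diagonal blocks given by $A_F$ and $A_L$.

\begin{assumption}\label{A3}
In the linear part of \eqref{X}, the static gain from $\mu$ to $N$ is zero.
\end{assumption}

\begin{remark}\label{R1}
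Assumption \ref{A3} is automatic if $m=k$, and in particular for one input. Indeed, since $\partial^2_{x_2}(f,h)(0,0)=0$, for every $\theta\in\R^k$ the linear part of \eqref{X} has the steady state
\begin{equation}\label{steady}
\mu=-F\kappa\theta,\quad \bar x=\kappa\theta,\quad \bar u=0,\quad D=0,\quad N=0,\quad H=0 .
\end{equation}
The map $F\kappa$ is injective because $BF\kappa=A_F\kappa$. So $k\le m$, and if $m=k$ these are all the steady states.

The plants described in the abstract are of this kind. By Assumption \ref{A1}, their steady states form an $m$-dimensional manifold. If $u$ and $h$ vanish on it, we straighten it to $\{x_1=0\}$, taking $\mathcal O$ within the chart, and obtain $k=m$.
\end{remark}

Let $\dot\Psi=N\Psi$, $\Psi(0)=I$, and $Y(\mu):=H\Psi$. Then $E\Psi\theta$ solves $\dot\phi=(A_t-LC_t)\phi$, with output $C_t\phi=Y(\mu)\theta$. Hence $Y(\mu)\theta\equiv0$ if and only if $\kappa\theta$ is unobservable for the linearization along \eqref{nom}.

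\begin{lemma}\label{L2}
Near $\mu=0$ in $L^2(\R_{\ge0})$, the signals $X\in L^2\cap L^\infty$, $\Psi\in L^\infty$, and $N,H,Y\in L^2$ depend smoothly on $\mu$, and also on a small initial value $X(0)$. The limit $\Psi_\infty(\mu):=\lim_{t\to\infty}\Psi(t)$ exists. If $f$ and $h$ are analytic, the dependence is analytic.
\end{lemma}

Let $Y_j(\mu)$ be the term of degree $j$ in the Taylor expansion of $Y$ at $\mu=0$, and
\[
K_j:=\{\theta\in\R^k: Y_i(\mu)\theta=0\ \text{ for all }\mu\text{ and all }i\le j\},\qquad K_0=\R^k .
\]
The \emph{order of observability} $r$ is the least $j$ such that $K_j=\{0\}$, and $r:=\infty$ if there is none. For analytic plants, $r<\infty$ exactly when each nonzero hidden direction is observable for the linearization along some small trajectory.

Suppose that $r<\infty$. Let $V_j$ be the orthogonal complement of $K_j$ in $K_{j-1}$. Then $V:=V_r=K_{r-1}$ is the \emph{least observable subspace}, and $\pi$ denotes the orthogonal projection onto it. Matrices on $V$ are inverted on $V$ and extended by zero to $\R^k$. Let $\Theta_\alpha$ act on $V_j$ as multiplication by $\alpha^j$, and let $\hat Y(\mu)$ act on $V_j$ as $Y_j(\mu)$. By Taylor's formula, uniformly for $\mu$ bounded in $L^2$,
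\begin{equation}\label{graded}
Y(\alpha\mu)\Theta_\alpha^{-1}=\hat Y(\mu)+O(\alpha)\qquad\text{in }L^2 .
\end{equation}

For $W\succeq0$ on $\R^k$, the Schur complement on $V$ is defined by
\[
\theta^\top\Sch(W)\theta:=\min\{\vartheta^\top W\vartheta:\pi\vartheta=\theta\}.
\]
We have $\Sch(W+p)=\Sch(W)+p$ for any $p\succeq0$ on $V$, and $\Sch(W)^{-1}=\pi W^{-1}\pi$ if $W\succ0$. Set
\[
W(\mu):=\int_0^\infty\hat Y(\mu)^\top\hat Y(\mu)\,dt,\quad S(\mu):=\Sch(W(\mu)),\quad \Gamma_V:=\Sch(\Gamma),\quad Q_V:=\pi Q_2\pi .
\]
Thus $S(\mu)$ is the information on $V$ that remains when the other hidden directions are unknown. We call \emph{pulse} a bounded, compactly supported $\mu$ with $W(\mu)\succ0$. The energy of an input is
\[
\En(\mu):=\int_0^\infty\ell_2(x^\mu,u^\mu)\,dt,\qquad \ell_2(x,u):=x^\top Qx+u^\top Ru,
\]
where $\dot x^\mu=A_Fx^\mu+B\mu$, $x^\mu(0)=0$, and $u^\mu:=Fx^\mu+\mu$. Since $\|\mu\|_2^2\le\CC\En(\mu)$, we have, for $a>0$,
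\begin{equation}\label{hom}
S(a\mu)=a^{2r}S(\mu),\qquad \En(a\mu)=a^2\En(\mu),\qquad S(\mu)\preceq\pi W(\mu)\pi\preceq\CC\En(\mu)^rI .
\end{equation}

\begin{lemma}\label{L3}
If $r<\infty$, pulses exist. Moreover, for every compactly supported $\mu\in L^2$ and every small $\delta>0$, there is a pulse $\mu'$ such that $S(\mu')\succeq\Sch(W(\mu)+\delta I)$ and $\En(\mu')\le\En(\mu)+\CC\delta^{1/r}$, with $\CC$ independent of $\mu$ and $\delta$.
\end{lemma}

Our observer is
\begin{align}
d\hat x&=f(\hat x,u)\,dt+(L+EM)\,d\nu,& d\nu&:=dy-h(\hat x,u)\,dt,\label{obs}\\
\dot\Pi&=N\Pi+\Pi N^\top+\Gamma-\Pi H^\top H\Pi,& M&:=\Pi H^\top.\label{ric}
\end{align}
Its design rests on an exact identity. Put $\tilde A:=A+(LH+\kappa N)\kappa^\top$, $\tilde C:=C+H\kappa^\top$, and $\bar P:=\diag(\Sigma,\Pi)$. Then $\bar P\tilde C^\top=L+\kappa\Pi H^\top$ and $\tilde A\bar P=AP_0+(LH+\kappa N)\Pi\kappa^\top$. By \eqref{are}, $\bar P$ therefore solves
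\begin{equation}\label{full}
\dot P=\tilde AP+P\tilde A^\top+G_0G_0^\top-P\tilde C^\top\tilde CP .
\end{equation}

\section{Observer-based Pulsed Control Algorithm}\label{sec:algo}

Let $r<\infty$. A pulse of amplitude $\alpha$ costs about $\alpha^2$, and it locates the component of $x_2$ in $V$ to within $\sigma=\eps\alpha^{-r}$. The noise erases this knowledge in a time $\Delta=\sigma^2/\eps^2$. Equating the cost rates $\alpha^2/\Delta$ and $\sigma^2$ suggests the scales
\begin{equation}\label{scales}
\alpha:=\eps^{1/(2r+1)},\qquad \sigma:=\alpha^{r+1},\qquad \Delta:=\alpha^{-2r}.
\end{equation}
They satisfy $\eps^2\Delta=\sigma^2=\alpha\eps$, $\sigma^2\Delta=\alpha^2$, and $\Delta=o(T)$.

A \emph{schedule} is a periodic sequence of waiting times $\eta_j>0$, pulses $\mu_j$, and matrices $p_j\succ0$ on $V$, such that
\begin{equation}\label{sched}
p_j\succeq\big[(p_{j-1}+\eta_j\Gamma_V)^{-1}+S(\mu_j)\big]^{-1}.
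\end{equation}
It is \emph{strict} if these inequalities are strict. With sums taken over one period, define
\begin{equation}\label{gamma}
\gamma:=\inf_{\text{schedules}}\ \frac{\sum_j\big[\En(\mu_j)+\eta_j\tr Q_V\big(p_{j-1}+\frac12\eta_j\Gamma_V\big)\big]}{\sum_j\eta_j}.
\end{equation}
We call this ratio the \emph{value} of the schedule. The problem involves neither $\eps$ nor any randomness. A schedule defines the following controller.

\medskip\noindent\textit{\underline{Initialization}:} Set $t_0:=0$, $\hat x(0)=0$, $X(0)=0$, and $\Pi(0)=I$.

\smallskip\noindent\textit{\underline{$j$th cycle}:} Wait until $t_j:=t_{j-1}+\eta_j\Delta$, and then emit $\alpha\mu_j$. That is,
\[
\mu(t):=\alpha\sum_{j\ge1}\mu_j(t-t_j).
\]

\noindent\textit{\underline{Feedback}:} Apply $u:=F\hat x+\mu$, with $\hat x$ given by \eqref{nom}, \eqref{frame}, \eqref{obs}, and \eqref{ric}. If $|\hat x|$ ever reaches $1$, set $u:=0$ from then on.

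\begin{remark}
The probing signal and the observer gain do not depend on the measurements, so they can be computed in advance.
\end{remark}

\section{Main Statement}\label{sec:main}

\begin{theorem}\label{thm}
Let Assumptions \ref{A1}--\ref{A3} hold, fix $q\ge1$, and let $\eps\to0$.
\begin{itemize}
\item[(i)] If $r<\infty$, then $0<\gamma<\infty$ and
\[
J_\eps^*=(\gamma+o(1))\,\eps^{(2r+2)/(2r+1)} .
\]
For each $\gamma'>\gamma$, there is a schedule for which the controller of Section \ref{sec:algo} costs at most $\gamma'\eps^{(2r+2)/(2r+1)}$ for all small $\eps$.
\item[(ii)] If, moreover, $\dim V=1$, then, with $\Lambda:=\sup_{\text{pulses}}S(\mu)/\En(\mu)^r$ and $0^0:=1$,
\[
\gamma=(2r+1)\left[\frac{Q_V^{\,r+1}\,\Gamma_V^{\,r}}{r^r(r+1)^{r+1}c_r\Lambda}\right]^{\frac1{2r+1}},\qquad c_r:=\frac{2^r}{r+1}\Big(\frac{r-1}{r+1}\Big)^{\frac{r-1}2}.
\]
\item[(iii)] If $2\le r<\infty$, every family of admissible controllers $u_\eps$ such that
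\begin{equation}\label{crest}
\frac1T\,\Ex\int_0^T\ell^2\,dt=O\big(J_\eps(u_\eps)^2\big)
\end{equation}
satisfies $J_\eps(u_\eps)/J_\eps^*\to\infty$.
\item[(iv)] If $r=\infty$, then $J_\eps^*/\eps^{1+\delta}\to\infty$ for every $\delta>0$.\hfill$\square$
\end{itemize}
\end{theorem}

Statement (i) says that nothing is gained, to leading order, by adapting the excitation to the data. It also shows that $r$ and $\gamma$ do not depend on $F$. Condition \eqref{crest} expresses that the effort is spread over time, as it is for a sustained sinusoid or square wave. By (iii), such a mode of operation cannot reach the optimal order once $r\ge2$.

\subsection*{Proof of Theorem \ref{thm}}

Let $\lambda:=|\ln\eps|$. We write $a\lesssim b$ if $a\le\CC\lambda^{\CC}b$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\eps^i)$ for every $i$. The norm $\|\cdot\|_\Delta$ is the supremum of the $L^2$ norms over intervals of length $\Delta$.

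We use the least-squares characterization of the Riccati equation \eqref{ric}:
\begin{equation}\label{var}
\theta^\top\Pi(t)^{-1}\theta=\min_{\phi(t)=\theta}\Big\{|\phi(t')|^2_{\Pi(t')^{-1}}+\int_{t'}^t|\dot\phi-N\phi|^2_{\Gamma^{-1}}+|H\phi|^2\Big\},
\end{equation}
where $|\phi|_P^2:=\phi^\top P\phi$. If $\Pi(t')=0$, the first term is replaced by the constraint $\phi(t')=0$. Likewise, if
\begin{equation}\label{rec}
p_0=0,\qquad p_j=\big[(p_{j-1}+\eta\Gamma_V)^{-1}+S_j\big]^{-1},
\end{equation}
then, minimizing over $\theta_1,\dots,\theta_{i-1}\in V$ with $\theta_0=0$,
\begin{equation}\label{dvar}
|\theta_i|^2_{p_i^{-1}}=\min\sum_{j=1}^i\Big(\eta^{-1}|\theta_j-\theta_{j-1}|^2_{\Gamma_V^{-1}}+|\theta_j|^2_{S_j}\Big).
\end{equation}
A sequence that is zero up to an index $i'<i$, and linear afterwards, gives
\begin{equation}\label{ramp}
p_i^{-1}\preceq\big((i-i')\eta\Gamma_V\big)^{-1}+\sum_{i'<j\le i}S_j .
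\end{equation}

We work in two settings. \emph{Setting U}, for the upper bound, is the algorithm of Section \ref{sec:algo} on $[0,T]$, with a strict schedule.

\emph{Setting L}, for the lower bounds, concerns an arbitrary admissible controller and a deterministic initial state with $|x(0)|\le\lambda\sigma$. Fix integers $\tau$ and $1/\eta$ and a number $\bar\Wk>0$. Let $t_j:=j\eta\Delta$ and $j^*:=\tau/\eta$. For the analysis only, run \eqref{obs} with $M$ replaced by $0$ and $\hat x(0)=x(0)$. \emph{Define} $\mu:=u-F\hat x$, and let it drive \eqref{nom}, \eqref{frame}, and the Riccati equation in \eqref{ric}, with $\Pi(0)=0$. Let
\begin{equation}\label{work}
\Wk(t):=\alpha^{-2}\min_{\varsigma}\int_0^t\ell_2(x^\mu+\kappa\varsigma,u^\mu),
\end{equation}
where $\varsigma$ ranges over the functions that are constant on each cell $(t_{j-1},t_j]$ and satisfy $|\varsigma|\le\lambda\sigma$. We stop at the first time $\varrho$ at which $t=\tau\Delta$, $\Wk(t)=\bar\Wk$, or $|\hat x|=1$. All these objects are non-anticipative functionals of $y$. On $[0,\varrho]$ we have $\|\mu\|_2\lesssim\alpha$. Hence, by Lemma \ref{L2}, $\|\Psi-I\|_\infty\lesssim\alpha$ and $\Pi\preceq\CC\Delta I$.

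In Setting L, the constants $\CC$ may depend on $\tau$ and $\bar\Wk$, but not on $\eta$. The estimates written with $o(\cdot)$, $O(\cdot)$, or $\lesssim$ hold as $\eps\to0$ for fixed $\tau,\eta,\bar\Wk$, uniformly in the controller and in $x(0)$.

In both settings, define $s$ and $e=(e_1,e_2)$ by
\[
s:=\hat x-\bar x,\qquad x-\hat x=\jmath e_1+Ee_2 .
\]

\begin{lemma}\label{L4}
In Setting U, for every small $\delta>0$ and all sufficiently small $\eps$,
\[
\Pi(t)\preceq\Delta(p_j+\delta I)+(t-t_j)\Gamma\qquad\forall\,t\in[t_j+1/\alpha,\,t_{j+1}],\ \ \forall\,j\ge0 .
\]
Moreover, $\Pi\preceq\CC\Delta I$, $\|M\|_\Delta^2\le\CC\Delta$, and $\|H\Pi^{1/2}\|_\Delta^2\le\CC\lambda$.
\end{lemma}

\begin{lemma}\label{L5}
In both settings, w.o.p., $\|x\|_\infty+\|\hat x\|_\infty\lesssim\alpha$ and
\[
\|(x,u)-(\bar x+\kappa e_2,\bar u)\|_\Delta\lesssim\sigma,\qquad \|e_2-\xi\|_\infty\lesssim\alpha^{3/4}\sigma .
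\]
In Setting U, $\xi$ is a centered Gaussian process with covariance at most $\eps^2\Pi$. In Setting L, $\xi$ is $\eps$ times a fixed linear function of $(w,v)$.
\end{lemma}

\begin{lemma}\label{L6}
In Setting L, let $\mathcal Z:=\Wk(\varrho)+\frac{\eta}{\Delta}\sum_{t_j\le\varrho}\tr Q_2\Pi(t_j)$. Then
\[
\alpha^{-2}\,\Ex\int_0^{\tau\Delta}\ell\,dt\ \ge\ \Ex\mathcal Z-\CC\sqrt\eta-o(1).
\]
Also, there is a random variable $\Omega\ge0$ with $\Ex\Omega\le\CC\eta$ such that, w.o.p., for $0<t_j\le\varrho$,
\begin{equation}\label{cell}
\Wk(t_j)-\Wk(t_{j-1})\le3\alpha^{-2}\int_{t_{j-1}}^{t_j}\ell\,dt+\CC\Omega+o(1).
\end{equation}
\end{lemma}

\begin{lemma}\label{L7}
In Setting L, let $r<\infty$ and $\varrho=\tau\Delta$. There exist compactly supported $\mu_1,\dots,\mu_{j^*-1}\in L^2$ such that
\[
\sum_j\En(\mu_j)\le\Wk(\varrho)+o(1),\qquad \En(\mu_j)\le\Wk(t_{j+1})-\Wk(t_{j-1})+o(1),
\]
and the solution of \eqref{rec} with $S_j:=\Sch(W(\mu_j)+\eta^{2r}I)$ satisfies, for small $\eps$,
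\[
\Pi(t_j)\succeq\Delta\big(p_j-\CC\sqrt\eta\,I\big),\qquad 1\le j<j^* .
\]
\end{lemma}

\underline{\textit{Proof of item (i):}} Schedules exist by Lemma \ref{L3}: repeat one pulse $\mu$, with $p_j=S(\mu)^{-1}$. Hence $\gamma<\infty$. That $\gamma>0$ is shown with item (ii).

\emph{Upper bound.} Take a schedule whose value is close to $\gamma$. Subdivide each waiting time by inserting weak pulses, with intermediate matrices of the form $p_{j-1}+t\Gamma_V$. Then multiply all the matrices by a factor slightly larger than $1$. This gives a strict schedule, with $\max_j\eta_j$ as small as we wish and with a value $\gamma''$ as close to $\gamma$ as we wish.

The controller is bounded uniformly in $\eps$, so the exceptional event in Lemma \ref{L5} contributes $o(\sigma^2)$ to the cost. Outside that event, $\ell\le(1+o(1))\ell_2(x,u)$, and $(x,u)$ differs from $(\bar x+\kappa\xi,\bar u)$ by $o(\sigma)$ in root mean square over $[0,T]$. Since $\xi$ is centered,
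\[
\Ex\,\ell_2(\bar x+\kappa\xi,\bar u)\le\ell_2(\bar x,\bar u)+\eps^2\tr Q_2\Pi .
\]
The $j$th pulse contributes $\alpha^2(\En(\mu_j)+o(1))$ to the integral of the first term. Lemma \ref{L4} bounds the second. Using \eqref{scales}, we obtain
\[
J_\eps(u)\le\sigma^2\big(\gamma''+\CC\delta+\CC\max_j\eta_j+o(1)\big),
\]
where $\CC$ depends only on $Q_2$ and $\Gamma$. As $\sigma^2=\eps^{(2r+2)/(2r+1)}$, this is the upper bound.

\emph{Lower bound.} It suffices to consider controllers with $J_\eps(u)\le\CC\sigma^2$. Draw a time $t'$ uniformly from $[0,T-\tau\Delta]$. The expected cost on $[t',t'+\tau\Delta]$ is at most $(1+o(1))\tau\Delta J_\eps(u)$. If $x$ has left $\mathcal O$ by time $t'$, or if $|x(t')|>\lambda\sigma$, then $\ell(t')\ge\cc\lambda^2\sigma^2$. By Markov's inequality, this has probability $o(1)$. Conditioning on $t'$, on the seed, and on the whole past, we find an instance of Setting L for which
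\begin{equation}\label{select}
\alpha^{-2}\,\Ex\int_0^{\tau\Delta}\ell\,dt\le(1+o(1))\,\tau J_\eps(u)/\sigma^2 .
\end{equation}

Let $\tau$ be a large perfect square and $\bar\Wk:=\gamma\tau$. We claim that, w.o.p.,
\begin{equation}\label{claim}
\mathcal Z\ge\gamma\tau-\CC_0\sqrt\tau-\CC\sqrt\eta-o(1),
\end{equation}
where $\CC_0$ denotes constants independent of $\tau$ and $\eta$. By Lemma \ref{L5}, $|\hat x|<1$ w.o.p. So if $\varrho<\tau\Delta$, then $\mathcal Z\ge\Wk(\varrho)=\gamma\tau$.

If $\varrho=\tau\Delta$, apply Lemma \ref{L7}. By Lemma \ref{L3} with $\delta=\eta^{2r}$, there are pulses $\mu_j'$ with $S(\mu_j')\succeq S_j$ and $\En(\mu'_j)\le\En(\mu_j)+\CC_0\eta^2$. Among the first $\sqrt\tau$ blocks of $1/\eta$ consecutive indices, one has $\sum\En(\mu_j')\le\CC_0\sqrt\tau$. Let $i$ be its last index. By \eqref{ramp} and \eqref{hom}, $p_i^{-1}\preceq\CC_0\tau^{r/2}I$. Hence a multiple $\mu'_{j^*}$ of a fixed pulse satisfies $S(\mu'_{j^*})\succeq p_i^{-1}$ and $\En(\mu'_{j^*})\le\CC_0\sqrt\tau$.

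With $p_{j^*}:=p_i$, the triples $(\eta,\mu_j',p_j)$, $i<j\le j^*$, form one period of a schedule. Its length is at least $\tau-\sqrt\tau$. By \eqref{gamma},
\[
\sum_{j=1}^{j^*-1}\big[\En(\mu_j)+\eta\tr Q_Vp_j\big]\ge\gamma(\tau-\sqrt\tau)-\CC_0\sqrt\tau-\CC_0\tau\eta .
\]
Together with Lemma \ref{L7}, this proves \eqref{claim}. Combine \eqref{select}, Lemma \ref{L6}, and \eqref{claim}. Letting $\eps\to0$, then $\eta\to0$, and then $\tau\to\infty$, we get $\liminf J^*_\eps/\sigma^2\ge\gamma$.

\medskip
\underline{\textit{Proof of item (ii):}} By Lemma \ref{L3} and \eqref{hom}, $0<\Lambda<\infty$. Let
\[
\gamma_1:=\inf_{0<p<p'}\Big\{\frac{\Gamma_V}{p'-p}\Big(\frac{1/p-1/p'}{\Lambda}\Big)^{1/r}+Q_V\frac{p+p'}2\Big\}.
\]
Schedules of period one, with waiting time $(p'-p)/\Gamma_V$ and a suitably scaled, nearly maximizing pulse, show that $\gamma\le\gamma_1$.

For the converse, take any schedule. Iterating the right-hand side of \eqref{sched} produces matrices that decrease from one period to the next and stay bounded away from zero. Their limits form a schedule of no greater value, with equality in \eqref{sched}. So assume equality. Put $\Phi(p):=(\gamma_1p-Q_Vp^2/2)/\Gamma_V$ and $p_j':=p_{j-1}+\eta_j\Gamma_V$. The definitions of $\Lambda$ and $\gamma_1$ give
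\[
\En(\mu_j)\ge\Big(\frac{1/p_j-1/p_j'}\Lambda\Big)^{1/r}\ge\Phi(p_j')-\Phi(p_j).
\]
On the other hand, $\eta_jQ_V(p_{j-1}+\eta_j\Gamma_V/2)=\gamma_1\eta_j-\Phi(p_j')+\Phi(p_{j-1})$. Summing over one period yields $\gamma\ge\gamma_1$.

To compute $\gamma_1$, write $p=\bar p(1-a)$ and $p'=\bar p(1+a)$. The expression to be minimized becomes
\[
\Gamma_V\big[\Lambda(2a)^{r-1}(1-a^2)\big]^{-1/r}\,\bar p^{\,-1-1/r}+Q_V\bar p .
\]
The supremum of $(2a)^{r-1}(1-a^2)$ is $c_r$, at $a^2=(r-1)/(r+1)$. Minimizing over $\bar p$ gives the stated formula.

Finally, let $\dim V$ be arbitrary. By \eqref{hom}, the least eigenvalues of the $p_j$ satisfy a scalar version of \eqref{sched}, with $\lambda_{\min}(\Gamma_V)$ in place of $\Gamma_V$ and $\CC\En(\mu_j)^r$ in place of $S(\mu_j)$. The same argument, with $\lambda_{\min}(Q_V)$ in place of $Q_V$, gives $\gamma>0$.

\medskip
\underline{\textit{Proof of item (iii):}} Otherwise, along a sequence $\eps\to0$, there is $K$ such that $J_\eps(u_\eps)\le K\sigma^2$ and $\frac1T\Ex\int_0^T\ell^2\le K\sigma^4$. Selecting a window as in item (i), and using Markov's inequality twice more, we find an instance of Setting L with
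\[
\Ex\int_0^{\tau\Delta}\ell\le4K\tau\alpha^2,\qquad \Ex\int_0^{\tau\Delta}\ell^2\le4K\tau\Delta\sigma^4 .
\]
Take $\bar\Wk:=\tau^2$. By the Cauchy--Schwarz inequality, $\Ex\sum_j(\alpha^{-2}\int_{t_{j-1}}^{t_j}\ell)^2\le4K\tau\eta$. So, by \eqref{cell}, with probability at least $1-\CC\sqrt\eta-o(1)$, the increment of $\Wk$ over every cell completed by time $\varrho$ is at most $\CC\eta^{1/4}$.

Suppose that this happens and that $\varrho=\tau\Delta$. Since $r\ge2$, Lemma \ref{L7} and \eqref{hom} give
\[
\sum_jS_j\preceq\sum_j\big(\CC\En(\mu_j)^r+\eta^{2r}\big)I\preceq\CC\eta^{1/4}I .
\]
For small $\eta$, \eqref{ramp} then yields $p_j\succeq j\eta\Gamma_V/2$. Hence $\mathcal Z\ge\cc_0\tau^2$, with $\cc_0\in(0,1)$ independent of $\tau$ and $\eta$. The same bound holds if $\Wk(\varrho)=\bar\Wk$. Apply Lemma \ref{L6}, and let $\eps\to0$ and then $\eta\to0$. We get $4K\tau\ge\cc_0\tau^2$, which is false for large $\tau$.

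\medskip
\underline{\textit{Proof of item (iv):}} The proofs of Lemma \ref{L6}, and of Lemma \ref{L5} in Setting L, do not use the order of observability. They remain valid if the scales \eqref{scales} are defined with any integer $r'\ge1$ in place of $r$. Take a unit vector $\theta\in K_{r'}$. Then $\|Y(\mu)\theta\|_2\lesssim\alpha^{r'+1}$ on $[0,\varrho]$, so $\|Y(\mu)\theta\|_2^2=o(1/\Delta)$. The test function $\phi(t):=(t/t_j)\Psi(t)\theta$ in \eqref{var} gives $\tr Q_2\Pi(t_j)\ge\cc_0t_j$ for $t_j\le\varrho$.

With $\bar\Wk:=\tau^2$, it follows that $\mathcal Z\ge\cc_0\tau^2$ w.o.p., after decreasing $\cc_0$. If $J_\eps^*/\sigma^2$ were bounded along a sequence, this would contradict \eqref{select} and Lemma \ref{L6} for large $\tau$. Thus $J^*_\eps/\eps^{1+1/(2r'+1)}\to\infty$ for every $r'$.\hfill$\blacksquare$

\section{Three examples}

In all the examples, $G=I$, $b=0$, and $m=k$, so Remark \ref{R1} applies.

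\medskip\noindent\textit{The braking model.} Consider \eqref{abs} with $\ell=q_1z_1^2+q_2z_2^2+u^2$. The coordinates of Lemma \ref{L1} are $x_1=z_1$ and $x_2=z_2-dz_1$, with $\Sigma=1$ and $\Gamma=1+d^2$. To first order, $\dot Y=-Y-a\bar z_1$, so $r=1$. Plancherel's identity gives $\Lambda$, and
\[
J_\eps^*\sim3\left[\frac{q_2^2(1+d^2)}{4a^2}\,\min_{\omega>0}\,(1+\omega^2)\Big(\omega^2+q_1+\frac{q_2d^2}{\omega^2}\Big)\right]^{1/3}\eps^{4/3}.
\]

\noindent\textit{A chain in the same bilinear class.} For $n\ge2$, let $y=z_1$, $z_{n+1}:=0$, and
\[
\dot z_1=-z_1z_2+u_1,\qquad \dot z_2=z_1(1+z_3),\qquad \dot z_j=z_1z_{j+1}+u_{j-1}\quad(3\le j\le n).
\]
This system has the form $\dot z=A(y)z+Bu$ singled out in \cite{MPLA}. An error in $z_{j+1}$ reaches the output through $j$ multiplications by $\bar z_1$. To first order $\int\bar z_1=\bar z_2$, so the leading term $\upsilon_j$ of the corresponding column of $Y$ solves
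\[
\dot\upsilon_j=-\upsilon_j-\frac{d}{dt}\,\frac{\bar z_2^{\,j}}{j!},
\]
with $\bar z_2$ taken from the linearized trajectory. Hence $r=n-1$, $V$ is the $z_n$ axis, and $J^*_\eps\sim\gamma\,\eps^{2n/(2n-1)}$. Every exponent in Theorem \ref{thm} therefore occurs in this class. Item (ii) applies, and $S(\mu)$ is the squared $L^2$ distance from $\upsilon_{n-1}$ to the span of $\upsilon_1,\dots,\upsilon_{n-2}$.

\medskip\noindent\textit{The cubic sensor.} Let $f=u$, $h=x^3$, and $\ell=x^2+u^2$. Then $Y=3\bar x^2$, $r=2$, and $Q_V=\Gamma_V=1$. The sharp inequality $\|x\|_4^4\le3^{-1/2}\|x\|_2^3\|\dot x\|_2$ on $\R$, due to Sz.-Nagy \cite{Nagy}, gives $\int x^4\le\frac3{16}(\int x^2+\dot x^2)^2$, with equality for $x=\operatorname{sech}t$. So $\Lambda=27/16$ and
\[
J^*_\eps\sim5\cdot3^{-9/10}\,\eps^{6/5}.
\]
The optimum is approached by excursions of hyperbolic-secant shape. Their height is of order $\eps^{1/5}$, and the time between them is of order $\eps^{-4/5}$.

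\section{Discussion and Future Work}

Under Assumptions \ref{A1}--\ref{A3}, a finite order of observability fixes the exponent of the optimal cost, and the constant is found by designing pulses for a noise-free model. When $\dim V=1$, the computation in item (ii) gives two rules that depend only on $r$. The optimal schedule spends the fraction $r/(2r+1)$ of its cost on probing. For $r\ge2$, each of its pulses divides the variance by $r+\sqrt{r^2-1}$.

The theorem is local and concerns polynomial horizons. For $\dim V>1$, we have only the variational formula \eqref{gamma} for $\gamma$. Assumption \ref{A3} cannot simply be dropped: for $f=u_1+u_2x$ and $h=0$ nothing is observable, yet the constant input $u=(0,-\eps^{2/3})$ costs $O(\eps^{4/3})$. Assumption \ref{A2} excludes terms quadratic in $x_2$, as in extremum seeking, and it excludes hidden modes that oscillate, grow, or form Jordan blocks. How these features combine with a higher order of observability is left for future work.

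\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{L1}}

Let $G_1$ and $G_2$ be the block rows of $G_0$. The block $P_{11}$ solves the Riccati equation of $(A_{11},G_1,C_1)$, a controllable and detectable triple. So it converges to some $\Sigma\succ0$, and $A_L$ is Hurwitz. Next,
\[
\dot P_{12}=(A_{11}-P_{11}C_1^\top C_1)P_{12}+P_{11}A_{21}^\top+G_1G_2^\top ,
\]
so $P_{12}$ converges too. Take $Z:=P_{12}(\infty)^\top\Sigma^{-1}$. This change of coordinates preserves Assumption \ref{A2} and makes $P_{12}(\infty)=0$. Then $\Sigma A_{21}^\top+G_1G_2^\top=0$ and $\dot P_{22}\to\Gamma:=G_2G_2^\top$, which gives \eqref{are}.

If $\theta^\top G_2=0$, then $\theta^\top A_{21}=0$. So $(0,\theta^\top)$ annihilates both $A$ and $G_0$, and controllability forces $\theta=0$. Thus $\Gamma\succ0$. Finally, multiplying $P(t)$ on both sides by $\diag(I,t^{-1/2}I)$ gives a matrix that tends to $\diag(\Sigma,\Gamma)\succ0$.

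\subsection{Proof of Lemma \ref{L2}}

Each $\rho_i$ is a sum of terms bilinear in $(X,X)$ or $(X,\mu)$, with coefficients that are smooth functions of $X$. The Sobolev space $\mathbb H^1(\R_{\ge0})$ embeds in $L^2\cap L^\infty$. Hence $\rho_i$ defines a smooth map from $\mathbb H^1\times L^2$ to $L^1\cap L^2$, which is analytic near zero for analytic data. Since $\mathcal A$ is Hurwitz, $X\mapsto(\dot X-\mathcal AX,X(0))$ is an isomorphism on $\mathbb H^1$. The implicit function theorem gives the claims on $X$, $N$, and $H$.

Substitute $X=\mathcal A^{-1}(\dot X-\mathcal B\mu-\rho_1)$ into the linear term of $N$. By Assumption \ref{A3}, the terms linear in $\mu$ cancel. Thus $N=\dot\chi+\rho$, where $\chi$ is a linear function of $X$ and $\rho\in L^1$ is a linear function of $(\rho_1,\rho_2)$. Then $\Psi':=(I+\chi)^{-1}\Psi$ solves
\[
\dot\Psi'=(I+\chi)^{-1}(\rho+N\chi)\Psi' .
\]
The coefficient is a smooth (respectively, analytic) function of $(\mu,X(0))$ with values in $L^1$. By the Peano--Baker series, $\Psi'\in L^\infty$ depends analytically on this coefficient and has a limit at infinity. Since $\chi(t)\to0$, the claims on $\Psi$ and $Y$ follow.

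\subsection{Proof of Lemma \ref{L3}}

\emph{Concatenation.} Consider a fixed number of inputs $\mu_0,\mu_1,\dots$, bounded in $L^2$, whose compact supports follow one another with gaps of length at least $g$. Where the input vanishes, $X$, $N$, and $H$ decay exponentially. Restart \eqref{X} at the end of each gap, and use time invariance and the dependence on $X(0)$ in Lemma \ref{L2}. For small $\alpha$, this gives, in $L^2$,
\begin{equation}\label{cat0}
Y\Big(\alpha\sum_j\mu_j\Big)=\sum_jY(\alpha\mu_j)\,\Psi_\infty(\alpha\mu_{j-1})\cdots\Psi_\infty(\alpha\mu_0)+O(e^{-\cc g}).
\end{equation}

Let $U_\alpha(\mu):=\Theta_\alpha\Psi_\infty(\alpha\mu)\Theta_\alpha^{-1}$. We claim that, uniformly for compactly supported $\mu$ in a bounded subset of $L^2$,
\begin{equation}\label{U}
|U_\alpha(\mu)|+|U_\alpha(\mu)^{-1}|\le\CC,\qquad \pi U_\alpha(\mu)=\pi+O(\alpha).
\end{equation}
For $\theta\ne0$, the polynomial map $\hat Y(\cdot)\theta$ is not identically zero, because the nonzero components of $\theta$ in the $V_j$ contribute nonzero terms of distinct degrees. So there are finitely many bounded, compactly supported inputs $\mu^i$ with $\sum_iW(\mu^i)\succ0$.

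Apply \eqref{cat0} to $\mu$ followed by a translate of $\mu^i$, multiply by $\Theta_\alpha^{-1}$, and let $g\to\infty$. By \eqref{graded}, the left-hand side stays bounded, so $\|Y(\alpha\mu^i)\Theta_\alpha^{-1}U_\alpha(\mu)\|_2\le\CC$. By \eqref{graded} again, the maps $Y(\alpha\mu^i)\Theta_\alpha^{-1}$ are jointly bounded below for small $\alpha$. Hence $U_\alpha(\mu)$ is bounded. The rest of \eqref{U} follows from $\Psi_\infty(\alpha\mu)=I+O(\alpha)$, which gives $\det U_\alpha(\mu)\to1$, and from the boundedness of $\alpha^r\Theta_\alpha^{-1}$.

For $g\ge1/\alpha$, Eqs.~\eqref{graded} and \eqref{cat0} now give
\begin{equation}\label{cat}
\hat Y\Big(\sum_j\mu_j\Big)=\sum_j\hat Y(\mu_j)U_j+O(\alpha),\qquad U_j:=U_\alpha(\mu_{j-1})\cdots U_\alpha(\mu_0).
\end{equation}
The $j$th term vanishes before the support of $\mu_j$, and it is $O(\alpha)$ in $L^2$ after the middle of the following gap.

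Let $\mu_0*_g\mu$ denote $\mu_0$ followed by $\mu$ after a gap $g=1/\alpha$. Take a sequence $\alpha\to0$ along which $U_\alpha(\mu_0)\to U$. Then $U$ is invertible, $\pi U=\pi$, and
\begin{equation}\label{lim}
W(\mu_0*_g\mu)\to W(\mu_0)+U^\top W(\mu)U,\qquad \En(\mu_0*_g\mu)\to\En(\mu_0)+\En(\mu).
\end{equation}

\emph{Existence of pulses.} Choose a bounded, compactly supported $\mu_0$ that maximizes the rank of $W(\mu_0)$. If $W(\mu_0)\theta=0$ with $\theta\ne0$, choose $\mu$ among the $\mu^i$ such that $W(\mu)U\theta\neq0$. The limit in \eqref{lim} then has a larger rank, and so does $W(\mu_0*_g\mu)$ for some $g$. This is a contradiction, so $\mu_0$ is a pulse.

\emph{Regularization.} For $0<a\le1$, we have $W(a\mu_0)=\Theta_aW(\mu_0)\Theta_a\succeq\cc a^{2r}I$. Use \eqref{lim} with $a\mu_0$ in place of $\mu_0$, where $a^{2r}=\CC\delta$ and $\CC$ is large enough. The limit Gramian is then at least $U^\top(W(\mu)+2\delta I)U$. Since $\pi U=\pi$, its Schur complement is at least
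\[
\Sch(W(\mu)+2\delta I)\succeq\Sch(W(\mu)+\delta I)+\delta\pi .
\]
The map $\Sch$ is continuous at positive definite matrices, and $W$ and $\En$ are continuous on $L^2$. So we may take for $\mu'$ a bounded approximation of $(a\mu_0)*_g\mu$, with $g$ large.

\subsection{Proof of Lemma \ref{L4}}

By exponential decay and Lemma \ref{L2}, the response to each pulse agrees with that of an isolated pulse up to $O(e^{-\cc/\alpha})$. On $[t_j+1/\alpha,t_{j+1}]$, both $N$ and $H$ are $O(e^{-\cc/\alpha})$.

We prove by induction that $\Pi(t_j+1/\alpha)\preceq\Delta(p_j+\delta I/2)$. This holds for $j=0$. If it holds for $j$, then $\dot\Pi-\Gamma$ is exponentially small on $[t_j+1/\alpha,t_{j+1}]$. This gives the stated bound on that interval, and
\[
\cc\Delta I\preceq\Pi(t_{j+1})\preceq\Delta\bar p,\qquad \bar p:=p_j+\delta I+\eta_{j+1}\Gamma .
\]

Now take $t_{j+1}$ as the origin of time, restart $\Psi$ there, and let $g:=1/\alpha$. Write $\Pi=\Psi\Pi'\Psi^\top$. On $[0,g]$ we have $\Psi=I+O(\alpha)$ and
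\begin{equation}\label{prime}
\dot\Pi'=\Gamma'-\Pi'Y^\top Y\Pi',\qquad \Gamma':=\Psi^{-1}\Gamma\Psi^{-\top}.
\end{equation}
Apply \eqref{var} to this equation. Consider the seminorm given by $[\phi]^2:=|\phi(0)|^2_{(\Delta\bar p)^{-1}}+\int_0^g|Y\phi|^2$. Since $|\phi(t)-\phi(g)|\le\sqrt g\,\|\dot\phi\|_2$ and $\|Y\|_2+\Delta^{-1/2}\le\CC\alpha$, replacing $\phi$ by the constant $\phi(g)$ changes $[\phi]$ by at most $\CC\sqrt\alpha\,\|\dot\phi\|_2$. The term in $\dot\phi$ in \eqref{var} absorbs this change. By \eqref{graded}, with $W:=W(\mu_{j+1})\succ0$, we obtain
\[
\Delta\,\Pi'(g)^{-1}\succeq(1-o(1))\big(\bar p^{\,-1}+\alpha^{-2r}\Theta_\alpha W\Theta_\alpha\big).
\]
Let $\pi_\alpha:=\alpha^r\Theta_\alpha^{-1}$, which tends to $\pi$. The inverse of the last bracket is
\[
\pi_\alpha(\pi_\alpha\bar p^{\,-1}\pi_\alpha+W)^{-1}\pi_\alpha\ \longrightarrow\ \big[\Sch(\bar p)^{-1}+S(\mu_{j+1})\big]^{-1}.
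\]
As $\delta\to0$, $\Sch(\bar p)\to p_j+\eta_{j+1}\Gamma_V$. The schedule is strict, so for small $\delta$ the displayed limit is at most $p_{j+1}$. This closes the induction, uniformly in $j$ by periodicity.

It remains to prove the other bounds during a pulse. Eq.~\eqref{prime} gives $\Pi'\preceq\CC\Delta I$. It also gives $\Pi'^{-1}\preceq\Pi'(0)^{-1}+\int_0^gY^\top Y\preceq\CC\alpha^2I$. Integrating the trace of \eqref{prime} yields $\int_0^g|M|^2\le\CC\Delta$. Finally,
\[
\int_0^g\tr H\Pi H^\top=\int_0^g\tr\Gamma'\Pi'^{-1}+\ln\frac{\det\Pi'(0)}{\det\Pi'(g)}\le\CC\lambda .
\]

\subsection{Proof of Lemma \ref{L5}}

\emph{Stable filters.} By Young's inequality, a stable linear filter maps an input whose $L^1$ or $L^2$ norm is at most $\beta$ on every interval of length $\Delta$ to a state with $\|\cdot\|_\infty+\|\cdot\|_\Delta\le\CC\beta$.

Suppose instead that the state $\zeta$ is driven by $\psi\,dw$. Let $\psi$ be adapted, with $L^2$ norm at most $\beta_1$ on unit intervals and $\|\psi\|_\Delta\le\beta$, for constants $\beta_1\le\beta$. Then, w.o.p. on $[0,T]$,
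\begin{equation}\label{conv}
\|\zeta\|_\infty\lesssim\beta_1,\qquad\|\zeta\|_\Delta\lesssim\beta .
\end{equation}
Indeed, by the exponential martingale inequality, $\int\psi\,dw$ oscillates by at most $\lambda\beta_1$ on every unit interval, except with probability $\CC Te^{-\cc\lambda^2}$. Integration by parts gives the first bound. For the second, apply It\^o's formula to a quadratic Lyapunov function, on an interval of length $\Delta$. It bounds $\int|\zeta|^2$ by $\CC(\|\zeta\|_\infty^2+\beta^2)$ plus a martingale with quadratic variation at most $\CC\|\zeta\|^2_\infty\beta^2$. The exponential inequality applies again.

\emph{Error equations.} We have $[\jmath\ E]^{-1}L=L$ and $[\jmath\ E]^{-1}E=\kappa$. Hence \eqref{plant}, \eqref{frame}, and \eqref{obs} give
\begin{subequations}\label{err}
\begin{align}
de&=(\tilde Ae+\delta_1)\,dt+(\eps G_0+\psi)\,dw-(L+\kappa M)\,d\nu,\label{erra}\\
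d\nu&=(\tilde Ce+\delta_2)\,dt+\eps\,dv,\label{errb}\\
ds&=(A_Fs+\delta_3)\,dt+(L+EM)\,d\nu,\label{errc}
\end{align}
\end{subequations}
with $e(0)=0$ and $|s(0)|\le\lambda\sigma$. Here
\begin{align*}
\delta_1&:=([\jmath\ E]^{-1}A_t-A)\jmath e_1+[\jmath\ E]^{-1}\big(f(x,u)-f(\hat x,u)-A_t(x-\hat x)+\eps^2b(x)\big),\\
\delta_2&:=(C_t-C)\jmath e_1+h(x,u)-h(\hat x,u)-C_t(x-\hat x),\\
\delta_3&:=f(\hat x,u)-f(\bar x,\bar u)-A_Fs,\qquad\psi:=\eps\big([\jmath\ E]^{-1}G(x)-G_0\big).
\end{align*}
Put $\mathsf a:=|X|+|\mu|$ and $\mathsf e:=|e|+|s|$. In both settings, $\|\mathsf a\|_\Delta+\|X\|_\infty\lesssim\alpha$.

We have $u-\bar u=Fs$, and $(f,h)$ is affine in $u$. So on the convex hull of $(\bar x,\bar u)$, $(\hat x,u)$, and $(x,u)$, the Hessian of $(f,h)$ differs from its value at the origin by at most $\CC(\mathsf a+\mathsf e)$, however large $\mu$ is. At the origin, its $x_2x_2$ block vanishes by Assumption \ref{A2}. For $\mathsf e\le1$, Taylor's formula therefore yields
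\begin{gather*}
|\delta_1|+|\delta_2|\le\CC\big[\mathsf a|e_1|+\mathsf e(|e_1|+|s|)+\mathsf a\,\mathsf e^2+\mathsf e^3+\eps^2\big],\\
|\delta_3|\le\CC(\mathsf a+|s|)|s|,\qquad|\psi|\le\CC\eps(|X|+\mathsf e).
\end{gather*}

Let $\varrho_1$ be the first time at which one of
\[
\|e_1\|_\infty/\eps,\qquad\|e_2\|_\infty/\sigma,\qquad(\|s\|_\infty+\|s\|_\Delta)/\sigma,
\]
computed on the elapsed interval, reaches $\alpha^{-1/8}$. Set $\delta_i$ and $\psi$ to zero after $\varrho_1$ (and after $\varrho$, in Setting L). By \eqref{scales},
\begin{equation}\label{small}
\|\delta_1\|_\Delta+\|\delta_2\|_\Delta+\|\psi\|_\Delta\lesssim\alpha^{3/4}\eps,\qquad\|\delta_3\|_\Delta\lesssim\alpha^{3/4}\sigma .
\end{equation}
Up to $\varrho_1$, write $e=e^0+\zeta+e'$. Here $e^0$ solves \eqref{erra}--\eqref{errb} without $\delta_1,\delta_2,\psi$, and $d\zeta=-\zeta\,dt+\psi\,dw$. Both start from zero.

\emph{The term $e^0$.} With $L_1:=\Sigma C_1^\top$, its blocks solve
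\begin{align*}
de_1^0&=A_Le_1^0\,dt+\eps(G_1dw-L_1dv),\\
de_2^0&=\big[A_{21}e_1^0+Ne_2^0-M(C_1e_1^0+He_2^0)\big]dt+\eps(G_2dw-M\,dv).
\end{align*}
By \eqref{conv}, $\|e^0_1\|_\infty\lesssim\eps$ w.o.p.

In Setting U, take $\xi:=e_2^0$. The process $e^0$ is centered and Gaussian. Its covariance and $\eps^2\bar P$ solve the same Lyapunov equation, by \eqref{full}, and the former starts from zero. So the covariance of $\xi$ is at most $\eps^2\Pi$. By Lemma \ref{L4} and Gaussian tail bounds, w.o.p., $\|H\xi\|_\Delta\lesssim\eps$, and $|\xi|\lesssim\sigma$ at all integer times. On a unit interval, the terms in the equation of $e_2^0$ other than $Ne_2^0$ contribute $\lesssim(1+\|M\|_\Delta)\eps\lesssim\sigma$. Gronwall's inequality gives $\|\xi\|_\infty\lesssim\sigma$.

In Setting L, $M=0$. Take $\xi:=\eps[G_2w-A_{21}A_L^{-1}(G_1w-L_1v)]$, and let $\xi':=e_2^0-A_{21}A_L^{-1}e_1^0$. Then $d\xi'=Ne_2^0\,dt+d\xi$, so
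\[
\Psi^{-1}\xi'=\xi+\int(\Psi^{-1}-I)\,d\xi+\int\Psi^{-1}NA_{21}A_L^{-1}e_1^0\,dt .
\]
W.o.p., $\|\xi\|_\infty\le\lambda\sigma/2$, and both integrals are $\lesssim\alpha\sigma$. Hence $\|e_2^0-\xi\|_\infty\lesssim\alpha\sigma$.

\emph{The terms $\zeta$ and $e'$.} By \eqref{conv} and \eqref{small}, $\|\zeta\|_\infty+\|\zeta\|_\Delta\lesssim\alpha^{3/4}\eps$ w.o.p. The process $e'$ solves \eqref{erra}--\eqref{errb} without noise, with remainders $\delta_1+(I+\tilde A)\zeta$ and $\delta_2+\tilde C\zeta$. These still obey \eqref{small}. The first block is a stable filter, so $\|e_1'\|_\infty+\|e_1'\|_\Delta\lesssim\alpha^{3/4}\eps$. The second block reads
\[
\dot e_2'=(N-MH)e_2'+\delta_4-M\delta_5,\qquad\|\delta_4\|_\Delta+\|\delta_5\|_\Delta\lesssim\alpha^{3/4}\eps .
\]
In Setting L, variation of constants gives $\|e_2'\|_\infty\lesssim\alpha^{3/4}\sigma$. In Setting U, let $\mathcal V:=|e_2'|^2_{\Pi^{-1}}$. By \eqref{ric} and $\Pi\preceq\CC\Delta I$,
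\begin{align*}
\dot{\mathcal V}&=-|\Pi^{-1}e_2'|_\Gamma^2-|He_2'|^2+2\delta_4^\top\Pi^{-1}e_2'-2\delta_5^\top He_2'\\
&\le-\cc\mathcal V/\Delta-\tfrac12|He_2'|^2+\CC(|\delta_4|^2+|\delta_5|^2).
\end{align*}
This gives the same bound on $\|e_2'\|_\infty$, and also $\|He_2'\|_\Delta\lesssim\alpha^{3/4}\eps$.

\emph{Conclusion.} Up to $\varrho_1$, w.o.p., we have $\|e_1\|_\infty\lesssim\eps$, $\|e_2\|_\infty\lesssim\sigma$, and $\|e_2-\xi\|_\infty\lesssim\alpha^{3/4}\sigma$. In Setting U, we also have $\|He_2\|_\Delta\lesssim\eps$.

Consider \eqref{errc}. The drifts $\delta_3$, $L(\tilde Ce+\delta_2)$, and $EMC_1e_1$, and the noise coefficient $\eps(L+EM)$, are all $\lesssim\sigma$ in the norm $\|\cdot\|_\Delta$. The remaining drift $EM(He_2+\delta_2)$ has $L^1$ norm $\lesssim\sqrt\Delta\,\eps=\sigma$ on each interval of length $\Delta$. So $\|s\|_\infty+\|s\|_\Delta\lesssim\sigma$ w.o.p.

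These bounds lie strictly below the thresholds that define $\varrho_1$, so w.o.p. the thresholds are never reached. The lemma follows from $x=\bar x+\kappa e_2+s+\jmath(e_1+De_2)$ and $u=\bar u+Fs$.

\subsection{Proof of Lemma \ref{L6}}

\emph{A pathwise bound.} By Lemmata \ref{L2} and \ref{L5}, w.o.p. on $[0,\varrho]$, we have $\ell\ge(1-o(1))\ell_2(x,u)$ and
\[
(x,u)=(x^\mu+\kappa e_2,u^\mu)+o(\alpha)\qquad\text{in }L^2 .
\]
Let $\varsigma$ equal $e_2(t_j\wedge\varrho)$ on the $j$th cell. W.o.p., it is allowed in \eqref{work}. Let $\Omega$ be $\eta\sigma^{-2}$ times the sum of the squared oscillations of $\xi$ over the cells. Since $\xi/\eps$ is a linear function of a Brownian motion, $\Ex\Omega\le\CC\eta$. Also, $\alpha^{-2}\|e_2-\varsigma\|_2^2\le2\Omega+o(1)$. Using $\varsigma$ as a competitor on one cell proves \eqref{cell}.

For $t_j\le\varrho$, let $\varsigma_j^*$ be the minimizer in \eqref{work} on the $j$th cell. It is determined by $y$ up to time $t_j$. The functional is quadratic and the constraint is convex, so
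\[
\alpha^{-2}\int_0^\varrho\ell_2(x^\mu+\kappa\varsigma,u^\mu)\ge\Wk(\varrho)+\eta\sum_{0<t_j\le\varrho}\sigma^{-2}|e_2(t_j)-\varsigma_j^*|^2_{Q_2}=:\mathcal Z' .
\]
By the inequality $|a+b|^2\ge(1-\sqrt\eta)|a|^2-|b|^2/\sqrt\eta$, w.o.p.,
\begin{equation}\label{path}
\alpha^{-2}\int_0^{\tau\Delta}\ell\ge(1-\sqrt\eta-o(1))\mathcal Z'-\CC\Omega/\sqrt\eta-o(1).
\end{equation}

\emph{Change of measure.} Choose $F'$ such that $A+G_0F'$ is Hurwitz. With the stopped remainders of \eqref{small}, let
\[
d\zeta=[(\tilde A+G_0F')\zeta+\delta_1]\,dt+\psi\,dw,\qquad\zeta(0)=0 .
\]
Since $\|\tilde A-A\|_2\lesssim\alpha$, the bounds for stable filters give $\|\zeta\|_\infty+\|\zeta\|_2\lesssim\alpha^{3/4}\eps$ w.o.p. Up to $\varrho\wedge\varrho_1$, the process $\tilde e:=e-\zeta$ satisfies
\begin{equation}\label{model}
\begin{aligned}
d\tilde e&=(\tilde A-L\tilde C)\tilde e\,dt+\eps(G_0\,d\tilde w-L\,d\tilde v),\qquad\tilde e(0)=0,\\
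dy&=[h(\hat x,u)+\tilde C\tilde e]\,dt+\eps\,d\tilde v,
\end{aligned}
\end{equation}
where $d\tilde w:=dw-\eps^{-1}F'\zeta\,dt$ and $d\tilde v:=dv+\eps^{-1}(\tilde C\zeta+\delta_2)\,dt$.

Stop these two drifts at $\varrho\wedge\varrho_1$, or earlier if their joint $L^2$ norm reaches $\alpha^{1/2}$. W.o.p., the resulting stopping time equals $\varrho$. By Girsanov's theorem, $(\tilde w,\tilde v)$ is a Brownian motion under a probability $\mathbb Q$. By Pinsker's inequality, $\mathbb Q$ is within $\alpha^{1/2}$ of the original probability in total variation.

Set $N$, $H$, and $h(\hat x,u)$ to zero after $\varrho$. Then the coefficients of \eqref{model} are bounded non-anticipative functionals of $y$. This system has a weak solution, unique in law, obtained by a change of measure from the case in which $y/\eps$ is a Brownian motion independent of $\tilde w$. Under $\mathbb Q$, we prolong $(\tilde e,y)$ beyond the stopping time as that solution.

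\emph{The conditional law.} We use \cite[Theorems 12.6 and 12.7]{LS} in the following form. Suppose that the drifts of a signal and of its observation are affine in the signal, with bounded non-anticipative functionals of the observation as coefficients. Suppose that the diffusion coefficients are constant, the observation noise is nondegenerate, and the initial state is deterministic. Then the conditional law of the signal is Gaussian, and its covariance solves the Kalman--Bucy Riccati equation along the observed path.

For \eqref{model}, this covariance is $\eps^2P$, where $P$ solves \eqref{full} with $P(0)=0$. Fix $\delta>0$. By Lemma \ref{L1} and $\|(N,H)\|_2\to0$, there is a fixed time $t'$ such that $P(t')\succeq(1-\delta)\bar P(t')$ for all small $\eps$. Since $\bar P$ solves \eqref{full}, $(1-\delta)\bar P$ is a subsolution of it. By comparison, $P\succeq(1-\delta)\bar P$ from $t'$ on. Hence the conditional covariance of $\tilde e_2(t_j)/\sigma$ is at least $(1-o(1))\Pi(t_j)/\Delta$.

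Anderson's inequality \cite{And} states that translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. The same then holds for adding an independent Gaussian vector. As $\Pi/\Delta$ is bounded, it follows that, on $\{t_j\le\varrho\}$,
\[
\Ex_{\mathbb Q}\Big[\min\big\{\lambda,\ \sigma^{-2}|\tilde e_2(t_j)-\varsigma_j^*|^2_{Q_2}\big\}\ \Big|\ y_{[0,t_j]}\Big]\ge\frac{\tr Q_2\Pi(t_j)}\Delta-o(1).
\]
The variables on both sides are at most $\lambda$. Returning to the original probability therefore changes their expectations by $O(\lambda\alpha^{1/2})$. Replacing $\tilde e_2$ by $e_2$ changes them by $o(1)$. So the expectation of $\mathcal Z'$, restricted to the event on which \eqref{path} holds, is at least $\Ex\mathcal Z-o(1)$. Since $\mathcal Z\le\CC$, the lemma follows from \eqref{path}.

\subsection{Proof of Lemma \ref{L7}}

\emph{Removing the offset.} Let $\varsigma$ be the minimizer in \eqref{work} at time $\tau\Delta$, and put $\mu^\sharp:=\mu-F\kappa\varsigma$. Signals generated by $\mu^\sharp$ carry the same superscript. By \eqref{steady}, the linear response to $\mu^\sharp$ differs from $(x^\mu+\kappa\varsigma,u^\mu)$ only by the transients caused by the $j^*$ jumps of $\varsigma$. These are $\lesssim\sigma$ in $L^2$. Therefore
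\begin{equation}\label{sharp}
\alpha^{-2}\int_0^{t_j}\ell_2(x^{\mu^\sharp},u^{\mu^\sharp})=\Wk(t_j)+o(1),\qquad\|\mu^\sharp\|_2\le\CC\alpha .
\end{equation}

Write $X^\sharp-X=(\kappa\varsigma,0)+X'$. The jumps of $X'$ are $\lesssim\sigma$. Between them, again by \eqref{steady},
\[
\dot X'=\mathcal AX'+\rho_1(X^\sharp,\mu^\sharp)-\rho_1(X,\mu).
\]
The last difference, and the corresponding one for $\rho_2$, have $L^2$ norm $\lesssim\alpha(\|X'\|_\infty+\sigma)$. Hence $\|X'\|_\infty+\|X'\|_2\lesssim\sigma$, and
\begin{equation}\label{NH}
\|N^\sharp-N\|_2+\|H^\sharp-H\|_2\lesssim\sigma=\alpha\Delta^{-1/2}.
\end{equation}

\emph{Cutting the input.} For $0\le j<j^*$, the pigeonhole principle gives an interval $\mathcal G_j\subset[t_j,t_j+\sqrt\alpha\,\Delta]$, of length $\alpha\Delta\ge1/\alpha$, on which $\mu^\sharp/\alpha$ has $L^2$ norm $o(1)$. Let $\mu_j$ be the restriction of $\mu^\sharp/\alpha$ to the interval between $\mathcal G_{j-1}$ and $\mathcal G_j$, and $\mu_0$ its restriction to the interval before $\mathcal G_0$. The linear response to $\mu_j$ dies out within $\mathcal G_j$. So \eqref{sharp} gives both energy bounds.

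By \eqref{graded}, the uniform continuity of $\hat Y$ on bounded sets, and \eqref{cat},
\begin{equation}\label{split}
Y(\mu^\sharp)\Theta_\alpha^{-1}=\sum_j\hat Y(\mu_j)U_j+o(1)\qquad\text{in }L^2(0,t_{j^*-1}).
\end{equation}
The norm of the left-hand side is at most $\CC$, by \eqref{sharp}.

\emph{A test function.} Fix $1\le i<j^*$ and $\theta_i\in V$ with $|\theta_i|_{p_i^{-1}}=1$. Let $\theta_0=0,\theta_1,\dots,\theta_i$ be the minimizer in \eqref{dvar}. Then $|\theta_j|\le\CC$ and $|\theta_j-\theta_{j-1}|\le\CC\sqrt\eta$. Let $\theta(t)$ interpolate these values linearly at the times $t_j$.

Put $\vartheta_0:=0$. For $1\le j\le i$, choose $\vartheta_j$ such that
\[
\pi\vartheta_j=\theta_j,\qquad\vartheta_j^\top(W(\mu_j)+\eta^{2r}I)\vartheta_j=|\theta_j|^2_{S_j}.
\]
In particular, $|\vartheta_j|\le\eta^{-r}$. By \eqref{U}, $U_j^{-1}\vartheta_j=\theta_j+\theta_j'+O(\alpha)$, where $\theta_j':=(I-\pi)U_j^{-1}\vartheta_j=O(1)$. Let $\theta'(t)$ equal $\theta'_j$ from the end of $\mathcal G_{j-1}$ (from time $0$, if $j=0$) to the middle of $\mathcal G_j$. Let it interpolate linearly on the second half of each gap. On $[0,t_i]$, define
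\[
\phi:=\Psi^\sharp\,\alpha^r\Theta_\alpha^{-1}(\theta+\theta').
\]
The matrix $\alpha^r\Theta_\alpha^{-1}$ is the identity on $V$ and is $O(\alpha)$ on $V^\perp$. So $\phi$ is bounded, $\phi(0)=0$, and $\phi(t_i)=\theta_i+O(\alpha)$.

The changes in $\theta'$ contribute $O(\alpha^2/(\alpha\Delta))=o(1/\Delta)$ to the squared $L^2$ norm of $\dot\phi-N^\sharp\phi$. Using \eqref{NH} and $\Gamma_V^{-1}=\pi\Gamma^{-1}\pi$, we get
\[
\Delta\int_0^{t_i}|\dot\phi-N\phi|^2_{\Gamma^{-1}}=\eta^{-1}\sum_{j=1}^i|\theta_j-\theta_{j-1}|^2_{\Gamma_V^{-1}}+o(1).
\]

Next, by \eqref{NH}, $\sqrt\Delta\,H\phi=Y(\mu^\sharp)\Theta_\alpha^{-1}(\theta+\theta')+o(1)$ in $L^2$. Replace $\theta(t)$ by $\theta_j$ between the middles of $\mathcal G_{j-1}$ and $\mathcal G_j$, and by $0$ before the middle of $\mathcal G_0$. This changes the last expression by at most $\CC\sqrt\eta$ in $L^2$. Then \eqref{split}, and the localization of its terms noted after \eqref{cat}, give
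\[
\Delta\int_0^{t_i}|H\phi|^2\le\sum_{j=1}^i\vartheta_j^\top W(\mu_j)\vartheta_j+\CC\sqrt\eta+o(1)\le\sum_{j=1}^i|\theta_j|^2_{S_j}+\CC\sqrt\eta+o(1).
\]

Adding the two estimates and using \eqref{var} and \eqref{dvar}, we obtain $\Delta|\phi(t_i)|^2_{\Pi(t_i)^{-1}}\le1+\CC\sqrt\eta$ for small $\eps$. For every unit vector $l\in\R^k$, the Cauchy--Schwarz inequality then gives
\[
\frac{l^\top\Pi(t_i)\,l}{\Delta}\ge\frac{(l^\top\phi(t_i))^2}{1+\CC\sqrt\eta}\ge(l^\top\theta_i)^2-\CC\sqrt\eta .
\]
The maximum of $(l^\top\theta_i)^2$ subject to $|\theta_i|_{p_i^{-1}}=1$ is $l^\top p_i\,l$, and the lemma follows.\hfill$\blacksquare$

\end{document}
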